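\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dn}{\mathord{\downarrow}}

\title{Infinite-dimensional Convex Cones: Prescribed Internal Geometric Structure and the Exact Rank of Analytical Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorokhovik proved that the open components of a convex cone form an upper semilattice, and that every asymmetric convex cone is represented by a family of step-linear functions. We determine how this semilattice controls the representation. First, we show that for an arbitrary asymmetric convex cone it suffices to use step-linear functions whose chains of steps are homomorphic images of the semilattice. Next, we prove that every upper semilattice is the semilattice of open components of some cone. The main result concerns semilattices $S$ that are countable or have no infinite chains. For these, the least number of steps sufficient to represent all asymmetric cones with the structure $S$ equals an explicit order-theoretic invariant $\lambda(S)$. For instance, if every proper face of such a cone is an intersection of maximal ones, then three steps suffice, regardless of the dimension and of the length of chains of faces, and this bound is sharp. Finally, we answer Gorokhovik's question on the axiomatic description of step-linear functions.
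\end{abstract}

\noindent\textbf{Keywords:} Convex cone, Open component, Upper semilattice, Step-linear function, Analytical representation

\noindent\textbf{MSC Classification:} 52A05, 06F20, 06A12

\section{Introduction}\label{sec1}

Convex cones that cannot be described by linear inequalities arise naturally in the theory of ordered vector spaces and in optimization. The classical remedy is to compare the values of several linear functions lexicographically \cite{HW,Klee}. Step-linear functions \cite{GS} express such a comparison by a single real-valued function.

In \cite{Gor24} Gorokhovik established two general results on convex cones in real vector spaces without topology. The first decomposes a cone $K$ into open components, which form an upper semilattice $\mathcal O(K)$ called the internal geometric structure of $K$. The second represents every asymmetric convex cone by a family of step-linear functions. It places no restriction on the number or the arrangement of the steps of these functions.

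In finite dimensions the dimension bounds the number of steps. Mart\'inez-Legaz and Vicente-P\'erez \cite{MLVP} characterized the convex subsets of $\R^n$ described by lexicographic inequalities of a given rank. A related count appears in facial reduction \cite{BW,WW}. There the standard estimate is the length of the longest chain of faces, and it was improved in \cite{LMT} by taking polyhedral faces into account. The lexicographic description of faces \cite{ML} was extended to arbitrary vector spaces by Gorokhovik \cite{Gor25}, and a related theory based on partial orders was developed by Scott \cite{Scott}. To our knowledge, the best estimate permitted by a given internal geometric structure has not been found before, even for finite structures. This is the purpose of the present paper.

In Section \ref{sec2} we strengthen the representation theorem of \cite{Gor24} for all asymmetric convex cones: one needs only those step-linear functions every step of which is used by a point of the cone. In Section \ref{sec3} we associate with an upper semilattice $S$ a number $\lambda(S)\in\{1,2,\dots,\infty\}$. Under a countability condition, which holds in particular in all spaces of at most countable dimension, we prove that $\lambda(\mathcal O(K))$ steps suffice to represent $K$. Section \ref{sec4} shows that every upper semilattice is the internal geometric structure of a cone, and constructs cones on whose faces the nonnegative linear functions have zero sets as large as possible. The main difficulty here comes from faces with empty intrinsic core. In Section \ref{sec5} we obtain the main result, Theorem \ref{main}. If $\rk K$ denotes the least number of steps sufficient to represent $K$, then
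\[
\sup\{\rk K\mid K\text{ is an asymmetric convex cone with }\mathcal O(K)\cong S\}=\lambda(S)
\]
whenever $S$ is countable or has no infinite chains. An example shows that this equality fails for unrestricted $S$. Section \ref{sec6} answers the question posed at the end of \cite{Gor24}.

We close the introduction with notation and the facts taken from \cite{Gor24}.

The letter $X$ denotes a real vector space, and $\Lin A$ is the linear hull of $A$, with $\Lin\varnothing=\{0\}$. Cones and semilattices are nonempty, and ``countable'' includes ``finite''. A convex cone $K\subset X$ is \emph{asymmetric} if $0\notin K$. We put $L_K:=\{h\in X\mid K+\R h=K\}$.

A point $x\in K$ \emph{dominates} $z\in K$ if $x-\varepsilon z\in K$ for some $\varepsilon>0$. A convex cone is called \emph{relatively open} if it is algebraically open in its linear hull. By \cite[Section 2]{Gor24}, this holds if and only if any two of its points dominate each other. It is also shown there that the classes of mutual dominance in $K$, called \emph{open components}, are relatively open convex cones, and that dominance orders them into an upper semilattice $\mathcal O(K)$ in which the component of a sum is the join of the components of the summands. We say that $K$ \emph{has the structure $S$} if an isomorphism $s\mapsto E_s$ of $S$ onto $\mathcal O(K)$ is given. Then
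\begin{equation}\label{sum}
K=\bigsqcup_{s\in S}E_s,\qquad E_s+E_t\subseteq E_{s\vee t}.
\end{equation}
In particular, $E_t\subseteq\Lin E_s$ for $t\le s$.

An \emph{ideal} of $S$ is a possibly empty set $F\subseteq S$ such that $s\vee t\in F$ if and only if $s,t\in F$. The \emph{principal} ideals are $\dn s:=\{t\mid t\le s\}$. Put $K(F):=\bigcup_{s\in F}E_s$. A face of $K$ contains every point dominated by one of its points. Hence, by \eqref{sum}, the sets $K(F)$ are exactly the faces of $K$, including the empty one. Consequently, if a linear function is nonnegative on $K(F)$, then its zero set in $K(F)$ is $K(G)$ for an ideal $G\subseteq F$. It also follows from \eqref{sum} that
\begin{equation}\label{hull}
K\cap\Lin K(F)=K(F),\qquad \Lin K(F)=\bigcup_{s\in F}\Lin E_s\qquad(F\ne\varnothing).
\end{equation}

A \emph{cortege} is a linearly ordered family $(l_\gamma)_{\gamma\in\Gamma}$ of linear functions on $X$ such that each nonempty set $\{\gamma\mid l_\gamma(x)\neq0\}$ has a least element $\gamma(x)$, and each index equals $\gamma(x)$ for some $x$. It generates the \emph{step-linear function} $u(x):=l_{\gamma(x)}(x)$, with $u(x):=0$ if all $l_\gamma(x)$ vanish. As in \cite{Gor25}, the number of elements of a finite cortege is the \emph{rank} of $u$. A family $\mathcal U$ of step-linear functions \emph{represents} $K$ if
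\[
K=\{x\mid u(x)>0\ \text{for all }u\in\mathcal U\},\qquad
L_K=\{x\mid u(x)=0\ \text{for all }u\in\mathcal U\}.
\]
The representation theorem \cite[Section 6]{Gor24} states that an asymmetric convex cone $K$ is represented by the family of all step-linear functions that are positive on $K$ and zero on $L_K$. We denote by $\rk K$ the least integer $k$ such that $K$ is represented by functions of rank at most $k$, and put $\rk K=\infty$ if there is no such integer.

\section{Step-linear functions subordinate to a convex cone}\label{sec2}

\begin{definition}
A step-linear function generated by a cortege $(l_\gamma)_{\gamma\in\Gamma}$ is \emph{subordinate} to an asymmetric convex cone $K$ if it is positive on $K$ and $\Gamma=\{\gamma(x)\mid x\in K\}$.
\end{definition}

\begin{lemma}\label{crit}
Let $\mathcal U$ consist of step-linear functions subordinate to $K$. If for every $y\notin K$ there is $u\in\mathcal U$ with $u(y)\le0$, then $\mathcal U$ represents $K$.
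\end{lemma}

\begin{proof}
Only the description of $L_K$ needs proof. If $u(h)\neq0$ for some $u\in\mathcal U$, choose $x\in K$ with $\gamma(x)=\gamma(h)$. Then $u(x+\tau h)<0$ for a suitable $\tau\in\R$, so $h\notin L_K$. If $u(h)=0$ for all $u\in\mathcal U$, then $u(x+\tau h)=u(x)>0$ for all $u\in\mathcal U$, $x\in K$ and $\tau\in\R$, so $h\in L_K$.
\end{proof}

One cannot simply delete the unused members of an infinite cortege, since the remaining family need not be a cortege. We first modify the functions using the monotone choice of complements from Banaschewski's proof of the Hahn embedding theorem \cite{Ban}.

\begin{theorem}\label{subord}
Every asymmetric convex cone $K$ is represented by the step-linear functions subordinate to it. The cortege of each such function, taken in the reverse order, is the image of $\mathcal O(K)$ under a join-preserving map. In particular, it has at most $h$ elements if all chains in $\mathcal O(K)$ have at most $h<\infty$ elements, and it is well ordered if $\mathcal O(K)$ satisfies the ascending chain condition.
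\end{theorem}

\begin{proof}
Let $y\notin K$. By the representation theorem there is a step-linear function $u$, with a cortege $(l_\gamma)_{\gamma\in\Gamma}$, such that $u>0$ on $K$ and $u(y)\le0$. Choose a well-ordered Hamel basis $(b_\alpha)$ of $X$, beginning with $y$ if $y\ne0$. For a subspace $W$ put
\[
W^c:=\Lin\{b_\alpha\mid b_\alpha\notin W+\Lin\{b_\beta\mid\beta<\alpha\}\}.
\]
Then $X=W\oplus W^c$, the map $W\mapsto W^c$ reverses inclusion, and $y\in W\cup W^c$.

Let $X_\gamma:=\{x\mid l_\delta(x)=0\text{ for all }\delta<\gamma\}$ and $\Gamma':=\{\gamma(x)\mid x\in K\}$. For $\gamma\in\Gamma'$ let $l'_\gamma$ be the linear function equal to $l_\gamma$ on $X_\gamma$ and to zero on $X_\gamma^c$.

Suppose that for some $x$ the set $\Delta:=\{\gamma\in\Gamma'\mid l'_\gamma(x)\ne0\}$ is nonempty and has no least element. The union $W:=\bigcup_{\gamma\in\Delta}X_\gamma$ is a subspace. Write $x=w+z$ with $z\in W^c$ and $w\in X_\delta$, $\delta\in\Delta$. For $\gamma\in\Delta$ with $\gamma<\delta$ we have $z\in X_\gamma^c$, and hence $l'_\gamma(x)=l_\gamma(w)=0$, a contradiction.

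For $x\in K$ the first nonzero value among the $l'_\gamma(x)$ has the index $\gamma(x)$ and equals $u(x)$. Thus $(l'_\gamma)_{\gamma\in\Gamma'}$ is a cortege, and it generates a function subordinate to $K$. Moreover, $l'_\gamma(y)=l_\gamma(y)\le0$ if $y\in X_\gamma$, and $l'_\gamma(y)=0$ otherwise. Lemma \ref{crit} gives the first assertion.

For any subordinate function we have $\gamma(x+z)=\min\{\gamma(x),\gamma(z)\}$ on $K$. Therefore $\gamma(x)\le\gamma(z)$ whenever $x$ dominates $z$. So $\gamma(\cdot)$ induces a map of $\mathcal O(K)$ onto the index set which sends joins to minima. If $\gamma_1>\gamma_2>\cdots$ are the images of $s_1,s_2,\dots$, then $s_1<s_1\vee s_2<\cdots$. This proves the remaining assertions.
\end{proof}

\section{Internal geometric structure and the rank of representation}\label{sec3}

The estimate by the length of chains is often far from the best one. We now define the invariant that replaces it.

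\subsection{Covering pairs of ideals}

A pair $(I,J)$ of ideals of an upper semilattice $S$ is a \emph{covering pair} if $I\subsetneq J$ and no ideal lies strictly between them. In this case $J$ is generated by $I$ and any one element of $J\setminus I$. Such pairs play the role that values play in the embedding theorem of Conrad, Harvey and Holland \cite{CHH}. We shall often use the following fact:
\begin{equation}\label{zorn}
\text{if $H$ is an ideal and $t\notin H$, then some covering pair has $H\subseteq I$ and $t\in J\setminus I$.}
\end{equation}
Indeed, by Zorn's lemma we may take for $I$ a maximal ideal containing $H$ and omitting $t$, and for $J$ the ideal generated by $I\cup\{t\}$. Similarly, every ideal properly contained in $\dn p$ lies in an ideal $Q$ such that $(Q,\dn p)$ is a covering pair.

For ideals $G\subseteq F$ put
\[
R_G(F):=F\cap\bigcap\{I\mid (I,J)\text{ is a covering pair},\ G\subseteq I,\ F\subseteq J\},
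\]
where the intersection of the empty family is $S$. This is an ideal between $G$ and $F$, and it increases with $F$. Let $\rho(F,G)$ be the least integer $n\ge0$ for which the $n$th iterate $R_G^n(F)$ equals $G$, or $\infty$ if there is no such integer.

\begin{definition}
For an upper semilattice $S$ we set
\[
\lambda(S):=\sup\{\rho(S,\dn p)+1+\rho(Q,\varnothing)\mid p\in S,\ (Q,\dn p)\text{ is a covering pair}\}.
\]
\end{definition}

\subsection{The upper estimate}

In this subsection $K$ is an asymmetric convex cone with the structure $S$. We use the algebraic separation theorem in the following form: for every relatively open asymmetric convex cone there is a linear function positive on it.

\begin{lemma}\label{expose}
$(i)$ For every covering pair $(I,J)$ there is a linear function that is zero on $K(I)$ and positive on $K(J)\setminus K(I)$.

$(ii)$ For all $p\in S$ and $y\notin K$ there is a linear function that is positive on $E_p$, nonnegative on $K(\dn p)$ and nonpositive at $y$.
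\end{lemma}

\begin{proof}
$(i)$ Put $D:=K(J)\setminus K(I)$ and $W:=\Lin K(I)$. By \eqref{sum} and \eqref{hull}, $D+W$ is an asymmetric convex cone. Let $x,z\in D$. Since $(I,J)$ is a covering pair, there is $c\in K(I)\cup\{0\}$ such that $x+c$ dominates $z$. For small $\varepsilon>0$ the point $x+c-\varepsilon z$ lies in the component of $x+c$, and hence in $D$. It follows that any two points of $D+W$ dominate each other in this cone. So there is a linear function positive on $D+W$, and it necessarily vanishes on $W$.

$(ii)$ If $y\notin\Lin E_p$, take a linear function on $\Lin E_p$ positive on $E_p$ and extend it to a function $f$ with $f(y)=0$. If $y\in\Lin E_p$, then $\bigcup_{\tau\ge0}(E_p-\tau y)$ is a relatively open asymmetric convex cone, and a linear function $f$ positive on it has $f(y)\le0$. In both cases $f\ge0$ on $K(\dn p)$, because $E_p+K(\dn p)\subseteq E_p$.
\end{proof}

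We say that $S$ satisfies the \emph{countability condition} if it has no strictly increasing and no strictly decreasing sequence of ideals of length $\omega_1$. Then every ideal is countably generated, and the intersection of any family of ideals is the intersection of a countable subfamily.

The condition holds if $S$ is countable. It holds if $S$ has no infinite chains, since then all nonempty ideals are principal. It also holds if $S=\mathcal O(K)$ and $\dim X$ is countable. Indeed, the map $F\mapsto\Lin K(F)$ is strictly increasing by \eqref{hull}. A monotone $\omega_1$-sequence of subspaces of $X$ stabilizes, because its trace on each of countably many finite-dimensional subspaces covering $X$ does so.

\begin{lemma}\label{least}
Let $S$ satisfy the countability condition, let $F\neq\varnothing$ be an ideal, and let $y\in X$. Among the linear functions that are nonnegative on $K(F)$ and nonpositive at $y$, there is one whose zero set in $K(F)$ is contained in those of all the others.
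\end{lemma}

\begin{proof}
The intersection of all these zero sets is the intersection of the zero sets of a sequence $f_1,f_2,\dots$ of such functions. Choose $x_1,x_2,\ldots\in K(F)$ whose components generate $F$, and numbers $c_n>0$ with
\[
c_n\bigl(|f_n(y)|+f_n(x_1)+\dots+f_n(x_n)\bigr)\le2^{-n}.
\]
For each $x\in K(F)$ there are $m$ and $\varepsilon>0$ such that $x_1+\dots+x_m-\varepsilon x\in K(F)$. Hence $\sum_n c_nf_n$ converges on $K(F)\cup\{y\}$, and therefore on its linear hull. Any linear extension of the sum has the required property.
\end{proof}

The next proof follows the scheme of facial reduction \cite{BW}, passing at each step to the smallest available face.

\begin{theorem}\label{upper}
Let $S$ satisfy the countability condition and let $\lambda(S)<\infty$. Then every asymmetric convex cone $K$ with the structure $S$ is represented by subordinate step-linear functions of rank at most $\lambda(S)$.
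\end{theorem}

\begin{proof}
Fix $y\notin K$ and put $G_0:=S$. If $G_i\ne\varnothing$, let $l_{i+1}$ be given by Lemma \ref{least} for $F=G_i$, and let $K(G_{i+1})$ be its zero set in $K(G_i)$. If $G_i=\varnothing$, put $G_{i+1}:=\varnothing$. Note that $G_{i+1}$ is determined by $G_i$.

Let $Y:=\{s\in S\mid y\in\Lin E_s\}$. For every covering pair $(I,J)$ with $G_i\subseteq J$ we claim that
\begin{equation}\label{step}
I\cap Y\ne\varnothing\ \text{ or }\ G_i\cap Y=\varnothing\quad\Longrightarrow\quad G_{i+1}\subseteq I.
\end{equation}
We may assume $G_i\neq\varnothing$. Take the function $f$ from Lemma \ref{expose}$(i)$. In the first case $f(y)=0$. In the second case $y\notin\Lin K(G_i)$ by \eqref{hull}, so we can arrange $f(y)=0$ without changing $f$ on $K(G_i)$. Now \eqref{step} follows from the choice of $l_{i+1}$.

Put $Y':=Y$ if $Y\neq\varnothing$, and $Y':=S$ otherwise. By \eqref{step} and induction, $G_i\subseteq R_{\dn q}^i(S)$ for all $i$ and all $q\in Y'$. The numbers $\rho(S,\dn q)$ are less than $\lambda(S)$, so they attain a maximum $a$ on $Y'$ at some element $p$. Then $G_a\subseteq\dn q$ for all $q\in Y'$.

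If $G_{a+1}$ contained some $q\in Y'$, we would have $G_a=G_{a+1}=\dn q$, contrary to Lemma \ref{expose}$(ii)$. Thus $G_{a+1}$ is disjoint from $Y$ and is properly contained in $\dn p$. Choose a covering pair $(Q,\dn p)$ with $G_{a+1}\subseteq Q$. Applying \eqref{step} again, we get $G_{a+1+j}\subseteq R_\varnothing^j(Q)$ for all $j\ge 0$.

Consequently there is a least $k$ with $G_k=\varnothing$, and $k\le a+1+\rho(Q,\varnothing)\le\lambda(S)$. The ideals $G_0,\dots,G_k$ are distinct, since a repetition would make the sequence constant from that place on. Hence $l_1,\dots,l_k$ is a cortege generating a function $u$ subordinate to $K$. All $l_i(y)$ are nonpositive, so $u(y)\le0$. It remains to apply Lemma \ref{crit}.
\end{proof}

\section{Convex cones with a prescribed internal geometric structure}\label{sec4}

\subsection{Cones generated by weights}

\begin{lemma}\label{recog}
Let $S$ be an upper semilattice, and let $E_s$, $s\in S$, be pairwise disjoint relatively open asymmetric convex cones with $E_s+E_t\subseteq E_{s\vee t}$. Then their union $K$ is an asymmetric convex cone, and $s\mapsto E_s$ is an isomorphism of $S$ onto $\mathcal O(K)$.
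\end{lemma}

\begin{proof}
The first assertion is clear. Let $x\in E_s$ and $z\in E_t$. If $x-\varepsilon z\in E_r$ with $\varepsilon>0$, then $s=r\vee t\ge t$. Conversely, if $t\le s$, then $z=(x+z)-x\in\Lin E_s$, so $x-\varepsilon z\in E_s$ for small $\varepsilon>0$.
\end{proof}

\begin{definition}
A \emph{system of weights} on $S$ assigns to every covering pair $P=(I,J)$ a function $w_P:J\to[0,\infty)$ with zero set $I$, in such a way that
\begin{equation}\label{weight}
w_P(r)\le C(r,s,t)\bigl(w_P(s)+w_P(t)\bigr)\quad\text{whenever }s,t\in J,\ r\le s\vee t.
\end{equation}
Here the positive constants $C(r,s,t)$ do not depend on $P$.
\end{definition}

Every $S$ carries the \emph{unit system}, in which $w_P=1$ on $J\setminus I$.

Given a system of weights, let $X_S$ be the vector space with a Hamel basis $(e_s)_{s\in S}$, and let $V_s:=\Lin\{e_t\mid t\le s\}$. For $P=(I,J)$ define a linear function $l_P$ by $l_P(e_t):=w_P(t)$ for $t\in J$ and $l_P(e_t):=0$ otherwise. Let $\mathcal P_s$ be the set of covering pairs $(I,J)$ with $s\in J$, and put
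\begin{equation}\label{Es}
E_s:=\{x\in V_s\mid\text{there is }\varepsilon>0\text{ such that }l_P(x)\ge\varepsilon w_P(s)\text{ for all }P\in\mathcal P_s\}.
\end{equation}

\begin{theorem}\label{real}
For every system of weights, the union $K$ of the sets \eqref{Es} is an asymmetric convex cone with the structure $S$. In particular, every upper semilattice is the internal geometric structure of an asymmetric convex cone.
\end{theorem}

\begin{proof}
The set $E_s$ is a convex cone containing $e_s$. By \eqref{weight}, for each $z\in V_s$ there is a constant $C_z$ such that $|l_P(z)|\le C_zw_P(s)$ for all $P\in\mathcal P_s$. Hence $E_s$ is algebraically open in $V_s$. The inclusion $E_s+E_t\subseteq E_{s\vee t}$ follows from $\mathcal P_{s\vee t}=\mathcal P_s\cap\mathcal P_t$ and from \eqref{weight} with $r=s\vee t$.

If $s\not\le t$, then \eqref{zorn} gives a pair $P=(I,J)$ with $\dn t\subseteq I$ and $s\in J\setminus I$. The function $l_P$ is positive on $E_s$ and zero on $V_t$, so $E_s\cap E_t=\varnothing$. The same argument with the empty ideal in place of $\dn t$ shows that $0\notin E_s$. Now apply Lemma \ref{recog}.
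\end{proof}

If $x\in V_s$ and $l_P(x)\ge0$ for all $P\in\mathcal P_s$, then $x+\varepsilon e_s\in E_s$ for all $\varepsilon>0$. So every linear function $l$ that is nonnegative on $E_s$ satisfies
\begin{equation}\label{polar}
x\in V_s,\quad l_P(x)\ge0\ \text{ for all }P\in\mathcal P_s\quad\Longrightarrow\quad l(x)\ge0.
\end{equation}

\subsection{Weights on a countable semilattice}

To show that Theorem \ref{upper} is sharp, we need cones whose faces carry few nonnegative linear functions. The nonempty nonprincipal ideals, which correspond to faces with empty intrinsic core, require special care. On such a face a nonnegative function may arise as a limit of multiples of functions $l_P$, none of which is nonnegative on the whole face. The next lemma provides weights for which these limits are controlled by covering pairs.

For $P=(I,J)$ we write $v_P:=\log w_P$ on $J$, with $\log0=-\infty$, and $v_P:=+\infty$ on $S\setminus J$.

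\begin{lemma}\label{key}
Let $S$ be a countable upper semilattice, and let $\prec$ be any well-ordering of the set $S$. There is a system of weights with the following property. Let $P_n$ be covering pairs, let $a_n\in\R$, and let
\[
v_\infty(s):=\lim_n\,\bigl(v_{P_n}(s)-a_n\bigr)\in[-\infty,+\infty],\qquad s\in S,
\]
where the limit is taken along a free ultrafilter on $\mathbb N$. If $v_\infty$ takes a finite value and $t$ is the $\prec$-first element at which it does so, then there is a covering pair $(I,J)$ such that
\[
t\notin I,\qquad\{s\mid v_\infty(s)=-\infty\}\subseteq I,\qquad\{s\mid v_\infty(s)<+\infty\}\subseteq J.
\]
\end{lemma}

\begin{proof}
Fix an injection $N:S\to\{1,2,\dots\}$ and put
\[
\theta(s):=1+\sum_{c\prec s}2^{-N(c)},\qquad\theta^+(s):=\theta(s)+2^{-N(s)}.
\]
These numbers lie in $[1,2]$, and $\theta^+(t)\le\theta(s)$ whenever $t\prec s$.

\smallskip
\emph{Step 1. Derivations.} A \emph{derivation} of $s\in S$ is a finite rooted tree with vertices labelled by elements of $S$, such that the root has the label $s$ and the label of each vertex other than a leaf is at most the join of the labels of its children. A single vertex is allowed and counts as a leaf. Clearly, $s$ is at most the join of the labels of the leaves.

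The \emph{size} of an edge from a vertex to its child is the maximum of $N$ over the labels of \emph{all} children of that vertex. The \emph{level} $\lev(\ell)$ of a leaf $\ell$ is the largest size of an edge on the path from the root to $\ell$; it is $0$ if $\ell$ is the root. Given $v:S\to[-\infty,+\infty]$ and $\theta>0$, the \emph{$\theta$-cost} of a derivation is
\[
\max\{v(c)+\theta\lev(\ell)\mid\ell\text{ is a leaf and $c$ is its label}\}.
\]
Suppose that each leaf, with label $c$, is replaced by a derivation of $c$ of $\theta$-cost at most $v(c)$. This operation, which we call \emph{grafting}, does not increase the $\theta$-cost. Indeed, each new level is the maximum of two levels, and so does not exceed their sum.

\smallskip
\emph{Step 2. Definition of the weights.} Fix a covering pair $P=(I,J)$, and let $b$ be the $\prec$-first element of $J\setminus I$. We define $v=v_P$ to be $-\infty$ on $I$, $+\infty$ outside $J$, and $0$ at $b$. For the other $t\in J\setminus I$ we use recursion along $\prec$: the value $v(t)$ is the least $\theta(t)$-cost of a derivation of $t$ with all leaf labels in $I\cup\{c\in J\mid c\prec t\}$.

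Such derivations exist, because $I\cup\{b\}$ generates $J$. Each of them has a leaf label outside $I$, so by induction its cost is finite and nonnegative. Each has more than one vertex. Thus a cost not exceeding a given number $B$ has the form $v(c)+\theta(t)k$ with an integer $k$ and $N(c)\le k\le B$. There are finitely many such values, so the minimum is attained.

For every $t\in J\setminus I$ the following two statements hold.

\begin{itemize}
\item[(A)] Every $s\in J$ has a derivation of $\theta^+(t)$-cost at most $v(s)$ with all leaf labels in $I\cup\{c\in J\mid c\preceq t\}$.
\item[(B)] Every derivation of $t$ has $\theta(t)$-cost at least $v(t)$.
\end{itemize}

We prove (A) by induction on $s$ along $\prec$. If $s\in I$ or $s\preceq t$, take a single vertex. Otherwise take a derivation attaining the minimum in the definition of $v(s)$. Its $\theta^+(t)$-cost is at most $v(s)$, since $\theta^+(t)\le\theta(s)$. Each of its leaf labels belongs to $I$ or precedes $s$, and so has a derivation as in (A). Grafting these gives the required derivation of $s$.

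Statement (B) is clear if some leaf label is outside $J$. It is also clear for $t=b$, since some leaf label is outside $I$. In the remaining case suppose that the $\theta(t)$-cost is less than $v(t)$, and graft derivations from (A) at all leaves. The $\theta(t)$-cost stays less than $v(t)$, so no leaf of the new derivation has the label $t$. This contradicts the definition of $v(t)$.

Let $r\le s\vee s'$ with $s,s'\in J$. If $r\notin I$, then (B), applied to the tree with the root $r$ and the two leaves $s,s'$, gives
\[
v(r)\le\max\{v(s),v(s')\}+2\max\{N(s),N(s')\}.
\]
For $r\in I$ this is trivial. Hence the functions $w_P:=\exp v_P$ on $J$ form a system of weights.

\smallskip
\emph{Step 3. An ideal associated with the limit.} Let $P_n=(I_n,J_n)$, $a_n$ and $t$ be as in the statement. Below, limits and the words ``almost all $n$'' refer to the ultrafilter. Costs with index $n$ are computed from $v_n:=v_{P_n}-a_n$. Statements (A) and (B) are not affected by this shift, and $t\in J_n\setminus I_n$ for almost all $n$.

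Let $H$ be the set of all $c\in S$ that have derivations $D_n$, defined for almost all $n$, whose $\theta(t)$-costs tend to $-\infty$. If $c,c'\in H$ and $r\le c\vee c'$, we can attach the derivations of $c$ and $c'$ to a new root labelled $r$. The levels increase by at most $\max\{N(c),N(c')\}$, so $r\in H$. Thus $H$ is an ideal. Derivations with one vertex show that $H$ contains all $c$ with $v_\infty(c)=-\infty$, and (B) shows that $t\notin H$.

By \eqref{zorn}, it remains to prove that every $s$ with $v_\infty(s)<+\infty$ belongs to the ideal generated by $H\cup\{t\}$.

\smallskip
\emph{Step 4. Completion of the proof.} Fix such an $s$, and choose $B\in\R$ with $v_n(s)\le B$ for almost all $n$. For almost all $n$, statement (A) gives a derivation $D_n$ of $s$ in which every leaf $\ell$, with label $c$, satisfies
\begin{equation}\label{leaf}
v_n(c)+\theta^+(t)\lev(\ell)\le B,\qquad\text{and either }c\in I_n\text{ or }c\preceq t.
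\end{equation}
Let $m_n$ be the maximum of $v_n(c)+\theta(t)\lev(\ell)$ over the leaves whose label $c$ differs from $t$, with $m_n:=-\infty$ if there are none. We claim that $m_n\to-\infty$.

Fix an integer $k\ge N(s)$. By \eqref{leaf}, leaves of level greater than $k$ contribute at most $B-2^{-N(t)}k$ to $m_n$. Leaves with labels in $I_n$ contribute $-\infty$. Every other leaf counted in $m_n$ has level at most $k$ and a label in the finite set $\{c\prec t\mid N(c)\le k\}$. By the choice of $t$, each such $c$ has $v_\infty(c)=\pm\infty$. If $v_\infty(c)=+\infty$, then \eqref{leaf} excludes this label for almost all $n$. If $v_\infty(c)=-\infty$, the contribution is at most $v_n(c)+2k$, which tends to $-\infty$. Therefore $\lim m_n\le B-2^{-N(t)}k$ for every large $k$, and the claim follows.

Since $v_\infty(t)$ is finite, \eqref{leaf} gives an integer $k_0\ge N(s)$ such that, for almost all $n$, all leaves of $D_n$ labelled $t$ have level at most $k_0$. By a \emph{branch} we mean a vertex together with all its descendants. Let $C_n$ be the set of root labels of the maximal branches of $D_n$ that have no leaf labelled $t$. The root of such a branch is either the root of $D_n$ or a child of a vertex on the path to a leaf labelled $t$. By the definition of size, $N(c)\le k_0$ for all $c\in C_n$. Hence $C_n$ equals one fixed finite set $C$ for almost all $n$.

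Each of these branches is a derivation of $\theta(t)$-cost at most $m_n$, so $C\subseteq H$. Contracting the branches to their roots leaves a derivation of $s$ with all leaf labels in $C\cup\{t\}$. Thus $s$ lies in the ideal generated by $H\cup\{t\}$.
\end{proof}

\begin{proposition}\label{rigid}
Let $S$ be countable or satisfy the ascending chain condition, and let $\mathcal C$ be a finite chain of ideals of $S$. There is a system of weights whose cone $K$ has the following property. If $G\subseteq F$ are ideals and $R_G(F)\in\mathcal C$, then every linear function $l$ that is nonnegative on $K(F)$ and zero on $K(G)$ vanishes on $K(R_G(F))$.
\end{proposition}

\begin{proof}
We may assume $F\ne\varnothing$. Since the zero set of $l$ in $K(F)$ is a face, it suffices to show that $l(e_r)\le0$ for every $r\in R_G(F)$.

Under the ascending chain condition all nonempty ideals are principal, and we take the unit system. Write $F=\dn s$. Put $g:=e_p$ if $G=\dn p$, and $g:=0$ if $G=\varnothing$. Let $P=(I,J)\in\mathcal P_s$, so that $F\subseteq J$. If $G\subseteq I$, then $r\in I$ and $l_P(g-e_r)=0$. Otherwise $l_P(g)=1\ge l_P(e_r)$. By \eqref{polar}, $l(e_r)\le l(g)=0$.

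Now let $S$ be countable. Since $\mathcal C$ is a finite chain, there is a well-ordering $\prec$ of $S$ in which all members of $\mathcal C$ are initial segments. Take the weights given by Lemma \ref{key}. Suppose that $l(e_r)>0$ for some $r\in R_G(F)$, and normalize $l$ so that $l(e_r)=1$. Enumerate $F$ as $s_1,s_2,\dots$, allowing repetitions, and put
\[
x_n:=\sum_{j=1}^n\alpha_{jn}e_{s_j}-e_r,\qquad
\alpha_{jn}:=\begin{cases}n,&s_j\in G,\\ 2^{-j-1}\bigl(1+l(e_{s_j})\bigr)^{-1},&s_j\notin G.\end{cases}
\]
Then $l(x_n)<0$ and $x_n\in V_{\sigma_n}$, where $\sigma_n:=r\vee s_1\vee\dots\vee s_n\in F$. By \eqref{polar} there is $P_n\in\mathcal P_{\sigma_n}$ with $l_{P_n}(x_n)<0$, that is,
\[
\sum_{j=1}^n\alpha_{jn}w_{P_n}(s_j)<w_{P_n}(r).
\]
Apply Lemma \ref{key} with $a_n:=\log w_{P_n}(r)$. We have $v_\infty(r)=0$, and the last inequality shows that $v_\infty<+\infty$ on $F$ and $v_\infty=-\infty$ on $G$. The first element $t$ with $v_\infty(t)$ finite satisfies $t\preceq r$. Hence $t\in R_G(F)$, because this ideal is an initial segment. But the lemma gives a covering pair $(I,J)$ with $G\subseteq I$, $F\subseteq J$ and $t\notin I$. This contradicts the definition of $R_G(F)$.
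\end{proof}

\section{The exact rank of analytical representation of asymmetric convex cones}\label{sec5}

\begin{theorem}\label{main}
Let $S$ be an upper semilattice that is countable or has no infinite chains, and let $k$ be a positive integer. The following statements are equivalent:

$(i)$ every asymmetric convex cone with the structure $S$ is represented by step-linear functions of rank at most $k$;

$(ii)$ every such cone is represented by subordinate step-linear functions of rank at most $k$;

$(iii)$ $\lambda(S)\le k$.

\noindent Thus the supremum of $\rk K$ over these cones equals $\lambda(S)$. If it is finite, it is attained in a space of dimension $|S|+1$.
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives $(iii)\Rightarrow(ii)$, and $(ii)\Rightarrow(i)$ is trivial. For the remaining assertions it suffices to construct, for each integer $k$ with $0\le k<\lambda(S)$, a cone $\widetilde K\subset X_S\times\R$ with the structure $S$ and $\rk\widetilde K>k$.

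Choose a covering pair $(Q,\dn p)$ with $k<\rho(S,\dn p)+1+\rho(Q,\varnothing)$. Define a nonincreasing sequence of ideals by $F_0:=S$ and
\[
F_{i+1}:=\begin{cases}
R_{\dn p}(F_i),&\text{if }F_i\supsetneq\dn p,\\
Q,&\text{if }F_i=\dn p,\\
R_\varnothing(F_i),&\text{if }p\notin F_i.
\end{cases}
\]
Then $F_k\ne\varnothing$. Let $K=\bigsqcup_sE_s\subset X_S$ be given by Proposition \ref{rigid} for the chain $\{F_0,\dots,F_k\}$. By Lemma \ref{expose}$(i)$ there is a linear function $f$ that is zero on $K(Q)$ and positive on $K(\dn p)\setminus K(Q)$. We normalize it by $f(e_p)=1$ and put
\[
\widetilde E_s:=\begin{cases}
E_s\times\R,&\text{if }s>p,\\
\{(x,\beta)\mid x\in E_p,\ f(x)+\beta>0\},&\text{if }s=p,\\
E_s\times\{0\},&\text{if }s\not\ge p.
\end{cases}
\]
These are pairwise disjoint relatively open asymmetric convex cones. The inclusion $\widetilde E_s+\widetilde E_t\subseteq\widetilde E_{s\vee t}$ is immediate when $s\vee t\neq p$. When $s\vee t=p$, it holds because $f$ is nonnegative on $K(\dn p)$ and positive on $E_p$. By Lemma \ref{recog}, the union $\widetilde K$ of these cones has the structure $S$. Note that $K(F)\times\{0\}\subseteq\widetilde K(F)$ for every ideal $F$, with equality if $p\notin F$. The point
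\[
y:=(e_p,-1)
\]
belongs to $\Lin\widetilde E_p=V_p\times\R$, but not to $\widetilde K$.

Suppose that a cortege $l_1,\dots,l_m$ with $m\le k$ generates a function $u$ such that $u>0$ on $\widetilde K$ and $u(y)\le0$. We prove by induction on $i\le m$ that $l_1,\dots,l_i$ vanish on $\widetilde K(F_i)$. For $i=0$ there is nothing to prove.

Assume the statement for some $i<m$, and put $l:=l_{i+1}$ and $l^\circ(x):=l(x,0)$. Then $l\ge0$ on $\widetilde K(F_i)$, and so $l^\circ\ge0$ on $K(F_i)$. If $p\in F_i$, then $l_1,\dots,l_i$ vanish at $y$, whence $l(y)\le0$. We have to show that $l$ vanishes on $\widetilde K(F_{i+1})$.

If $F_i\supsetneq\dn p$, then $F_i$ contains some $s>p$. Since $l\ge0$ on $E_s\times\R$, we have $l(0,1)=0$. Hence $l^\circ(e_p)=l(y)\le0$, and $l^\circ$ vanishes on $K(\dn p)$. By Proposition \ref{rigid} it vanishes on $K(F_{i+1})$. Therefore $l$ vanishes on $K(F_{i+1})\times\R\supseteq\widetilde K(F_{i+1})$.

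If $F_i=\dn p$, take $x\in K(Q)$ and $\varepsilon>0$ with $e_p-\varepsilon x\in E_p$. Since $f(e_p-\varepsilon x)=1$, the point $y-\varepsilon(x,0)+(0,\eta)$ belongs to $\widetilde E_p$ for every $\eta>0$. Letting $\eta\to0$, we get $\varepsilon l^\circ(x)\le l(y)\le0$. So $l$ vanishes on $K(Q)\times\{0\}=\widetilde K(F_{i+1})$.

If $p\notin F_i$, we apply Proposition \ref{rigid} to $l^\circ$ with $G=\varnothing$.

The induction is complete. It shows that $u$ vanishes on the nonempty set $\widetilde K(F_m)$, a contradiction. Hence $\rk\widetilde K>k$.
\end{proof}

\begin{corollary}\label{three}
Let $K$ be an asymmetric convex cone in which every face other than $K$, including the empty one, is an intersection of maximal proper faces. If $S=\mathcal O(K)$ satisfies the countability condition, then $\rk K\le3$. If $S$ is countable or has no infinite chains, and contains a chain of three elements, then some cone $K'$ with the same structure has $\rk K'=3$.
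\end{corollary}

\begin{proof}
For every maximal proper ideal $M$ the pair $(M,S)$ is a covering pair. Hence $R_G(F)=G$ for all $G\subseteq F$, and so $\lambda(S)\le3$. If $a<p<b$, choose a covering pair $(Q,\dn p)$ with $a\in Q$. Then $\rho(S,\dn p)=\rho(Q,\varnothing)=1$, and $\lambda(S)=3$. Now apply Theorems \ref{upper} and \ref{main}.
\end{proof}

The corollary applies to every asymmetric cone whose lattice of faces is isomorphic to that of a polytope. It also applies to every asymmetric cone whose structure is the semilattice of nonempty finite subsets of $\mathbb N$. Cones of the latter kind have infinite chains of faces and empty intrinsic core.

\begin{example}
Let $n_1\ge\dots\ge n_d\ge1$, and let $S$ be the product $\prod_{i=1}^d\{0,\dots,n_i\}$ with its zero removed. The ideals of $S$ correspond to the points of the full product. The operator $R_G$ lowers by one every coordinate of $F$ that exceeds the corresponding coordinate of $G$. Hence $\rho(F,G)=\max_i(F_i-G_i)$.

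For $d=1$ we get $\lambda(S)=n_1$, so every positive integer occurs as a value of $\lambda$. For $d\ge3$ we get $\lambda(S)=n_1+n_2+1$. Indeed, if $Q\le p$, then $(n_i-p_i)+Q_j\le n_1+n_2$ for all $i,j$, and equality is attained for $p=(0,n_2,1,0,\dots,0)$ and $Q=(0,n_2,0,\dots,0)$. By contrast, the longest chain in $S$ has $n_1+\dots+n_d$ elements.
\end{example}

The next example shows that the restrictions on $S$ in Theorems \ref{upper} and \ref{main} cannot simply be dropped.

\begin{example}\label{unc}
Let $X$ be the space of real functions with finitely many values on an uncountable set $\Omega$, and let $K$ consist of the nonzero nonnegative ones. Then $\mathcal O(K)$ is the semilattice of nonempty subsets of $\Omega$. Every proper ideal of a Boolean algebra is an intersection of maximal ideals, so $\lambda(\mathcal O(K))=3$.

Suppose that a linear function $l$ is nonnegative on the members of $K$ supported in an uncountable set $A$. Split $A$ into uncountably many uncountable parts. Then $l$ is positive on the indicators of at most countably many parts, and so it vanishes on all functions supported in one of the parts. Repeating this argument, we see that no step-linear function of finite rank is positive on $K$. Thus $\rk K=\infty$.
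\end{example}

\section{Axiomatic description of step-linear functions}\label{sec6}

Every step-linear function is homogeneous, that is, $u(\tau x)=\tau u(x)$ for all $\tau\in\R$, and satisfies
\begin{align}
u(z)=0\ &\Longrightarrow\ u(x+z)=u(x),\label{ax1}\\
u(x)>0,\ u(z)>0\ &\Longrightarrow\ u(x+z)>0.\label{ax2}
\end{align}
It is asked in \cite[Section 7]{Gor24} whether these properties characterize step-linear functions. They do not. On $\R^2$ let $u(x)$ be the Euclidean norm of $x$ multiplied by the sign of its first nonzero coordinate, with $u(0)=0$. This function has all the listed properties. However, it is not linear on any open halfplane, and hence is not step-linear. A characterization is obtained by strengthening \eqref{ax2}.

\begin{theorem}
A nonzero homogeneous function $u:X\to\R$ is step-linear if and only if it satisfies \eqref{ax1} and
\begin{equation}\label{ax3}
u(x)>0,\ u(z)>0\ \Longrightarrow\ u(x+z)\in\{u(x),\,u(z),\,u(x)+u(z)\}.
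\end{equation}
\end{theorem}

\begin{proof}
For a step-linear function the three values in \eqref{ax3} correspond to the cases $\gamma(x)<\gamma(z)$, $\gamma(x)>\gamma(z)$ and $\gamma(x)=\gamma(z)$.

Conversely, under the stated conditions $H:=\{x\mid u(x)>0\}$ is an asymmetric convex cone, and the complement of $H\cup(-H)$ is the subspace $\{x\mid u(x)=0\}$. By \cite[Sections 1 and 5]{Gor24}, such a cone is a conical halfspace and has a cortege $(l_E)_{E\in\mathcal O(H)}$ with the following properties: $E=\{x\in\Lin E\mid l_E(x)>0\}$, and the generated step-linear function equals $l_E$ on $E\cup(-E)$ and vanishes outside $H\cup(-H)$. It suffices to show that $u=c_El_E$ on each $E$ for some $c_E>0$, since then the cortege $(c_El_E)$ generates $u$.

By \eqref{ax3} and homogeneity, $u$ is convex on $E$. As $E$ is relatively open, $u$ is continuous on every segment in $E$. Each point of such a segment has an interval around it, relative to the segment, on which the ratio of any two values of $u$ is less than $2$. For $x,z$ in this interval,
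\[
u(x+z)=2u\bigl(\tfrac12(x+z)\bigr)>\max\{u(x),u(z)\},
\]
so $u(x+z)=u(x)+u(z)$ by \eqref{ax3}. Being continuous and locally midpoint affine, $u$ is affine on the segment. Thus $u$ is additive on $E$, and its restriction to $E$ extends to a linear function on $\Lin E$. This extension is positive wherever $l_E$ is positive on $\Lin E$, so it is a positive multiple of $l_E$ there.
\end{proof}

\section{Conclusions}

We have connected the internal geometric structure of a convex cone with its analytical representation. Without any restriction on cardinality, every upper semilattice occurs as such a structure (Theorem \ref{real}), and the corteges in the representation can be taken to be its homomorphic images (Theorem \ref{subord}). For semilattices that are countable or have no infinite chains, the best bound on the rank is $\lambda(S)$ (Theorem \ref{main}). These two classes include the structures of all finite-dimensional cones, as well as structures with faces of empty intrinsic core.

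Two questions are left open. The first is to find the best bound for uncountable semilattices with infinite chains, where Example \ref{unc} shows that a different invariant is needed. The second is to determine, for a countable $S$ with $\lambda(S)=\infty$, which of the infinite order types allowed by Theorem \ref{subord} are actually required.

\end{document}
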